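# The number of iterations needed for dimension reduction with a matrix seed

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Seeded dimension reduction estimates a $d$-dimensional central subspace by multiplying a $p\times d$ seed repeatedly by the predictor covariance matrix. In the population the iteration terminates after $u^*$ steps. We determine what a fixed number of steps achieves in a sample of size $n$, for well-conditioned normal inverse regressions with $p$ and $n/p$ sufficiently large. When the covariance spectrum is spread out, the error equals, up to constants, the value of an explicit ridge problem. If the orientation of the model is unknown, this order cannot be improved by any estimator lying in the span of the vectors multiplied in the same number of adaptive rounds, even when each round contains a small multiple of $p$ vectors. For $d,u\ge2$, uniform consistency over the regressions with $u^*\le u$ requires exactly $(u-1)d+1$ iterations. For a uniformly drawn seed on $ud$ eigenvectors with distinct eigenvalues, and a spread spectrum, stopping at the true index gives average squared error of order $(p/n)^{1/2}$, whereas one more iteration gives $p/n$. Finally, no test of $u^*\le u$ has power above its level against an envelope of dimension at most $ud$.

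*Some key words:* Block Krylov space; Central subspace; Lower bound; $\Sigma$-envelope; Termination index.

## 1. INTRODUCTION

Let $\Sigma$ be the covariance matrix of a predictor $X\in\mathbb R^p$, and suppose that the central subspace for the regression of $Y$ on $X$ is $S=\mathrm{span}(\Sigma^{-1}\nu)$, where the seed $\nu\in\mathbb R^{p\times d}$ is easy to estimate. Cook, Li & Chiaromonte (2007) avoided inverting the sample covariance matrix by seeking $S$ within the span of $\nu,\Sigma\nu,\ldots,\Sigma^{v-1}\nu$. The least $v$ for which this span contains $S$ is the termination index $u^*$. They proposed tests for selecting $u^*$, and argued that any $v\ge u^*$ is adequate when $vd$ is small compared with $n$. Yoo (2013) later gave a bootstrap selection rule.

With $d=1$ the method is a form of partial least squares (Helland, 1990), whose sampling behaviour was studied by Chun & Keleş (2010) and Cook & Forzani (2019). Finocchio & Krivobokova (2023) and Castelli (2026) obtained upper bounds, for a single seed vector, that involve condition numbers of the Krylov space or its basis. Matrix seeds are what distinguish the proposal of Cook et al. (2007), although their numerical work used $d=1$ throughout. We know of no matching upper and lower bounds for a matrix seed.

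We show that $u^*$ is the wrong place to stop when $d\ge2$ and $u^*\ge2$, in both a worst-case and an average sense. The setting is a well-conditioned normal model with $p$ and $n/p$ large. In §2 we find the order of the error for every seed, under a condition on the spread of the spectrum, and show that a wide class of competitors cannot do better. We also give a version for the original estimator that allows $p>n$. In §3 we find the number of iterations needed for uniform consistency, and how many directions can be lost by stopping earlier. In §4 we obtain the exact tail exponent of the error for a random seed, and §5 concerns tests of $u^*$.

Several ideas come from elsewhere. The reduction of adaptive algorithms to block Krylov spaces is due to Chewi et al. (2024). Dereziński, Epperly & Meyer (2026) built on it to bound the worst-case cost of solving a linear system in terms of its condition number; our bound instead applies to each population separately and includes its sampling error. Loss of rank is a familiar difficulty for block conjugate gradients (O'Leary, 1980). The way block Krylov dimensions change under perturbation is known in control theory (Gracia, de Hoyos & Zaballa, 1989), and Chen et al. (2025) bounded the least singular value of a random block Krylov matrix.

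Norms and distances below are Euclidean, and matrix norms are spectral. For a polynomial $f$, $\|f\|$ is the norm of its coefficient vector. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed quantities $d,u,v,m,\kappa,\gamma$ introduced below, and in §4 on $\lambda_1,\ldots,\lambda_m$, but not on $n$ or $p$. We write $A\asymp B$ if $cB\le A\le CB$.

## 2. SETTING AND SAMPLING ERROR

### 2.1. *Model and seed*

We use the inverse regression model (Cook & Forzani, 2008)
$$X_i=\mu+\nu z_i+\Gamma^{1/2}e_i\qquad(i=1,\ldots,n).\tag{1}$$
The $e_i$ are independent $N(0,I_p)$. The scores $z_i\in\mathbb R^d$ are known functions of responses fixed by design, with $\sum z_i=0$ and $\sum z_iz_i^T=nI_d$. Discrimination among $d+1$ normal classes of equal size is an example, in which the columns of $\nu$ are contrasts of the class means.

In this model $\Sigma=\Gamma+\nu\nu^T$ and $S=\mathrm{span}(\Sigma^{-1}\nu)=\mathrm{span}(\Gamma^{-1}\nu)$. The sample seed is $\hat\nu=n^{-1}\sum X_iz_i^T$, and the sample covariance matrix is $\hat\Sigma=\hat\Gamma+\hat\nu\hat\nu^T$. The columns of $\hat\nu-\nu$ are independent $N(0,\Gamma/n)$. They are independent of $n\hat\Gamma$, which is Wishart with scale $\Gamma$ and $n-d-1$ degrees of freedom.

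Fix $\kappa>1$. Let $\mathcal P$ contain the pairs $(\Gamma,\nu)$ for which all eigenvalues of $\Gamma$ and all singular values of $\nu$ lie in $[1/\kappa,\kappa]$. Put
$$R_v=(\nu,\Sigma\nu,\ldots,\Sigma^{v-1}\nu),\qquad B_v=R_v(R_v^T\Sigma R_v)^+R_v^T\nu,\tag{2}$$
where $+$ denotes the Moore–Penrose inverse. The seeded estimator is $\hat S_v=\mathrm{span}(\hat B_v)$, obtained by using $\hat\Sigma$ and $\hat\nu$ in (2).

Since $\Sigma-\Gamma$ has range $\mathrm{span}(\nu)$, the matrix
$$K_v=(\nu,\Gamma\nu,\ldots,\Gamma^{v-1}\nu)$$
has the same span as $R_v$, and the same holds for the sample versions. These spans increase strictly until they reach the $\Sigma$-envelope $\mathcal M$, the smallest invariant subspace of $\Sigma$ containing $S$. Write $m=\dim(\mathcal M)$.

**LEMMA 1.** *The statements $\mathrm{span}(B_{u+1})=\mathrm{span}(B_u)$, $u^*\le u$ and $\mathrm{span}(R_u)=\mathcal M$ are equivalent. Hence $\lceil m/d\rceil\le u^*\le m-d+1$.*

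Proofs are collected in the Appendix.

### 2.2. *Procedures without inversion*

A *$v$-pass procedure* starts from $\hat\nu$. In each of $v$ passes it chooses at most $w$ vectors and observes their products with $\hat\Sigma$. Its choices may be randomized and may depend on everything observed in earlier passes. Its estimate $\hat S$ is a $d$-dimensional subspace of the span $\mathcal V$ of the chosen vectors, and this final selection may use all the data.

The seeded estimator $\hat S_v$ is such a procedure, with $w=d$. So is every estimator computed from $v-1$ passes, since the last pass can be spent on a basis of the estimate.

We call a regression *randomly oriented* if $(\Gamma,\nu)$ is replaced by $(O\Gamma O^T,O\nu)$, where $O$ is an unobserved, uniformly distributed orthogonal matrix. A procedure may know the parameters before rotation. Random orientation does not affect the error distribution of $\hat S_v$, which is orthogonally equivariant.

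Let $s_1\ge\cdots\ge s_d$ be the sines of the principal angles between $S$ and $\hat S$, and put $\delta=(p/n)^{1/2}$. Theorems 1–3 assume that
$$p\ge p_0,\qquad\delta\le\delta_0,\qquad d\le w\le c_0p,\tag{3}$$
for suitable positive constants $p_0,\delta_0,c_0$. Thus $p$ may be fixed or may grow with $n$.

### 2.3. *The error after $v$ iterations*

For $b\in S$, define $\rho_v(b)\ge0$ by
$$\rho_v(b)^2=\min_\theta\{\|b-K_v\theta\|^2+\delta^2\|\theta\|^2\}=\delta^2b^T(K_vK_v^T+\delta^2I_p)^{-1}b .$$
The lower bound uses the following condition, for some fixed $\gamma>0$:
$$p^{-1}\mathrm{tr}\{f(\Gamma)^2\}\ge\gamma\|f\|^2\quad\text{for all polynomials $f$ of degree less than $v$.}\tag{4}$$
It holds, for example, if each of $v$ fixed disjoint closed intervals contains a fixed positive fraction of the eigenvalues.

**THEOREM 1.** *Let $(\Gamma,\nu)\in\mathcal P$ and assume (3).*

(i) *There is a random variable $\xi$, depending only on $\Gamma$ and the errors, such that $\mathrm{pr}(\xi>Ct)\le3e^{-pt/2}$ for $t\ge1$ and*
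$$\mathrm{dist}(b,\hat S_v)\le\xi\rho_v(b)\quad\text{for all }b\in S.$$

(ii) *Suppose that (4) holds and the regression is randomly oriented. For any $v$-pass procedure, with probability at least $1-Ce^{-cp}$,*
$$\mathrm{dist}(b,\mathcal V)\ge c\rho_v(b)\quad\text{for all }b\in S.$$

Sampling therefore imposes a ridge penalty on the coefficients needed to represent $S$. The inclusion $S\subseteq\mathrm{span}(R_v)$ is useful only if those coefficients are small compared with $1/\delta$.

For the seeded estimator, the same description holds with $p$ unrestricted if the total variance is small compared with $n$.

**PROPOSITION 1.** *Suppose that the eigenvalues of $\Gamma$ lie in $(0,\kappa]$, that those on $\mathcal M$ are at least $1/\kappa$, that the singular values of $\nu$ lie in $[1/\kappa,\kappa]$, and that $m$ is fixed. Put $\tau=\mathrm{tr}(\Gamma)$ and define $\rho_v$ using $\delta=(\tau/n)^{1/2}$. Assume that $\tau\ge p_0$, $\delta\le\delta_0$ and $\mathrm{tr}\{\Gamma^2f(\Gamma)^2\}\ge\gamma\tau\|f\|^2$ for all $f$ of degree less than $v$. Then, with probability at least $1-Ce^{-c\tau}$, $\mathrm{dist}(b,\hat S_v)\asymp\rho_v(b)$ for all $b\in S$.*

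### 2.4. *An example*

Let $d=2$, and let $\Gamma$ be diagonal with first four entries $1,2,3,4$ and remaining entries chosen to satisfy (4). Take
$$\nu_1=(1,1,1,1,0,\ldots,0)^T,\qquad\nu_2=\Gamma\nu_1+\eta\Gamma^3\nu_1 .$$
For all small $\eta>0$ we have $m=4$ and $u^*=2$. Both $\Gamma$ and $\nu$ stay well conditioned as $\eta\to0$.

However, two iterations reach $\Gamma^3\nu_1$ only through $(\nu_2-\Gamma\nu_1)/\eta$. The error of $\hat S_2$ is then of order $\min(1,\delta/\eta)$, while that of $\hat S_3$ is of order $\delta$. The next two sections show how long this effect can last and how often it occurs.

## 3. UNIFORM CONSISTENCY

Large coefficients can always be avoided by iterating long enough. No separation of eigenvalues is needed.

**LEMMA 2.** *If $(\Gamma,\nu)\in\mathcal P$, every $b\in S$ can be written as $K_{m-d+1}\theta$ with $\|\theta\|\le C\|b\|$, where $C$ depends only on $m$, $d$ and $\kappa$.*

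Let $\mathcal P(u)$ be the subset of $\mathcal P$ on which $u^*\le u$. Let $\mathcal P(u,L)$ be the further subset on which each $b\in S$ equals $K_u\theta$ for some $\theta$ with $\|\theta\|\le L\|b\|$. Set $\mathcal P(u,\infty)=\mathcal P(u)$.

**THEOREM 2.** *Let $d\ge2$ and $v\ge u\ge2$, and assume (3).*

(i) *There is a constant $L_0$ such that, uniformly in $L_0\le L\le\infty$, the estimator $\hat S_v$ satisfies*
$$\sup_{\mathcal P(u,L)}E(s_1^2)\asymp\begin{cases}\min(1,L^2p/n),&v\le(u-1)d,\\ p/n,&v>(u-1)d.\end{cases}$$
*The lower bounds hold for every $v$-pass procedure.*

(ii) *Let $1\le j\le d$. If $jv\le(u-1)d$, every $v$-pass procedure has $\sup_{\mathcal P(u)}E(s_j^2)\ge c$. If $jv>(u-1)d$, then $\hat S_v$ has*
$$\sup_{\mathcal P(u)}E(s_j^2)\le C(p/n)^{1-(u-1)d/(jv)}.$$

By part (i), the order of the worst-case risk does not improve at all between iterations $u$ and $(u-1)d$. It falls to $p/n$ at the next iteration. For $d=1$ we have $m=u^*$, so Lemma 2 rules out any such delay.

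By part (ii), the greatest number of directions that can be lost after $v$ iterations, as $p/n\to0$, is exactly $\lfloor(u-1)d/v\rfloor$. Stopping at $v=u$ guarantees only $\lceil d/u\rceil$ of the $d$ directions, and hence only one when $u\ge d$.

## 4. RANDOM SEEDS

The regressions behind Theorem 2 lie near a set of measure zero. They are nevertheless common enough to change the average rate of convergence.

Let $m>d\ge2$, and let the columns of $H\in\mathbb R^{p\times m}$ be orthonormal eigenvectors of $\Gamma$ with fixed distinct eigenvalues $\lambda_1,\ldots,\lambda_m$. Draw $\nu=Hg$, where $g$ is uniform on the $m\times d$ matrices with singular values in $[1/\kappa,\kappa]$. Almost surely, $\dim(\mathcal M)=m$ and $u^*=\lceil m/d\rceil$. Probabilities in this section include the draw of $g$.

**THEOREM 3.** *Let $\Gamma$ have eigenvalues in $[1/\kappa,\kappa]$, and assume (3) and (4). Suppose that $\lceil m/d\rceil\le v\le m-d$. There is a constant $t_0>0$ such that $\hat S_v$ satisfies*
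$$\mathrm{pr}(s_1>t)\asymp(\delta/t)^{vd-m+1}\qquad(\delta\le t\le t_0),\tag{5}$$
*and*
$$E(s_1^2)\asymp\begin{cases}(p/n)^{1/2},&vd=m,\\ (p/n)\log(n/p),&vd=m+1,\\ p/n,&vd\ge m+2.\end{cases}\tag{6}$$
*Under random orientation, the lower bounds hold for every $v$-pass procedure.*

For $v>m-d$, Lemma 2 and Theorem 1 give $E(s_1^2)\asymp p/n$.

Take $m=ud$ with $u\ge2$, and hold $p$ fixed. For almost every seed, $\hat S_u$ is root-$n$ consistent. Yet its root mean squared error, averaged over seeds, is of order $n^{-1/4}$, and no $u$-pass procedure improves this order under random orientation. One more iteration restores $n^{-1/2}$. Within the range of Theorem 3, each extra iteration reduces the probability of a gross error by a factor of order $\delta^d$.

The exponent in (5) resembles the rule that two-stage least squares has moments only up to its degree of overidentification (Kinal, 1980). Here that role is played by the number $vd-m$ of redundant columns of $R_v$.

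## 5. TESTING THE TERMINATION INDEX

Cook et al. (2007) selected the index by testing $\mathrm{span}(B_{u+1})=\mathrm{span}(B_u)$. By Lemma 1 this null hypothesis is $\mathcal P(u)$. The next result applies to all tests, including those that invert $\hat\Sigma$.

**THEOREM 4.** *Let $p\ge ud$. The closure of $\mathcal P(u)$ is $\{(\Gamma,\nu)\in\mathcal P:\dim(\mathcal M)\le ud\}$. For every $n$, a test of level $\alpha$ on $\mathcal P(u)$ has power at most $\alpha$ throughout this set. The set contains regressions with $u^*=(u-1)d+1$.*

The closure statement is a symmetric-matrix version of a known property of controllability indices (Gracia et al., 1989). The step from closure to impossibility follows Bahadur & Savage (1956).

For fixed $p$ the conclusion cannot be extended to any other alternative. The test that rejects when $(\hat\Gamma,\hat\nu)$ is further than $n^{-1/4}$ from the closure has size tending to zero, and has power tending to one at each point of $\mathcal P$ with $\dim(\mathcal M)>ud$.

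## 6. DISCUSSION

With one seed vector, the termination index equals the envelope dimension, and that number of iterations suffices uniformly over $\mathcal P$. With a matrix seed there are three different counts. The population iteration ends at $u^*$. For the random seeds of §4, $u^*+1$ iterations give the usual average rate. A guarantee over all of $\mathcal P(u)$ needs $(u-1)d+1$. Under the conditions of Theorem 1, wider blocks or adaptive choices of vectors cannot shorten these counts.

Apart from Proposition 1 and Theorem 4, the sampling results concern $n$ large relative to $p$. In that range $\mathrm{span}(\hat\Sigma^{-1}\hat\nu)$ has mean squared error at most $Cp/n$ throughout $\mathcal P$, so the slower rates are the cost of limiting the number of passes.

The lower bounds use normality and a spread spectrum, and the constants may grow quickly with $v$ and $\kappa$. The consistency threshold in Theorem 2(ii) is exact, but we have not determined the best rate for $s_j$ when $j\ge2$ and $v\le(u-1)d<jv$.

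## APPENDIX

### *Proofs*

We use three standard facts.

(F1) Consider a $k\times l$ standard normal matrix with $k\ge l$. Its largest singular value exceeds $k^{1/2}+l^{1/2}+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability that its smallest singular value is below $k^{1/2}-l^{1/2}-t$ (Davidson & Szarek, 2001).

(F2) If $y$ is normal with covariance $V$ and any mean, then
$$\mathrm{pr}\{\|y\|\le(\mathrm{tr}\,V-\|V\|)^{1/2}-t\}\le\exp\{-t^2/(2\|V\|)\}.$$
This follows from Gaussian concentration and $\mathrm{var}(\|y\|)\le\|V\|$.

(F3) For $0<\eta\le1$, the unit sphere in $\mathbb R^k$ has an $\eta$-net with at most $(1+2/\eta)^k$ points. For fixed $k$ it has one with at most $C\eta^{1-k}$ points.

*Proof of Lemma 1.* Suppose that $\mathrm{span}(B_{u+1})=\mathrm{span}(B_u)$. Then the columns of $\nu-\Sigma B_{u+1}$ belong to $\mathrm{span}(R_{u+1})$. By (2) they are also orthogonal to it, so they vanish. Thus $S=\mathrm{span}(B_{u+1})\subseteq\mathrm{span}(R_u)$.

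If $S\subseteq\mathrm{span}(R_u)$, then $\Sigma^{-1}$ maps $\mathrm{span}(R_u)$ into itself. This subspace is therefore invariant and equals $\mathcal M$. That in turn gives $B_u=B_{u+1}=\Sigma^{-1}\nu$.

Finally, $R_1$ has rank $d$, and each step before termination adds between $1$ and $d$ to the rank. □

*Proof of Theorem 1(i).* Put $\varepsilon=\|\hat\Gamma-\Gamma\|+\|\hat\nu-\nu\|$. By (F1), $\mathrm{pr}(\varepsilon>Ct\delta)\le3e^{-pt/2}$ for $t\ge1$. Since $\|b\|\le\|b-K_v\theta\|+C\|\theta\|$ for every $\theta$,
$$\rho_v(b)\ge c\delta\|b\|.\tag{A1}$$

Suppose first that $\varepsilon\le1/(2\kappa)$. Then $\|\hat K_v-K_v\|+\|\hat\Sigma-\Sigma\|\le C\varepsilon$, and
$$y^T\hat\Sigma y\ge c\|y\|^2\quad\text{for all }y\in\mathrm{span}(\hat K_v).\tag{A2}$$
Write $b=\Sigma^{-1}\nu h$, so that $\|h\|\le C\|b\|$. Let $\theta$ attain $\rho_v(b)$, and put $y=\hat K_v\theta$ and $\hat b=\hat B_vh$. By (2),
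$$(\hat b-y)^T\hat\Sigma(\hat b-y)=(\hat b-y)^T(\hat\nu h-\hat\Sigma y).$$
Also $\hat\nu h-\hat\Sigma y=(\hat\nu-\nu)h+(\Sigma-\hat\Sigma)b+\hat\Sigma(b-y)$. Hence (A2) and (A1) give
$$\|\hat b-b\|\le C(\varepsilon\|b\|+\|b-K_v\theta\|+\varepsilon\|\theta\|)\le C(1+\varepsilon/\delta)\rho_v(b).$$

If $\varepsilon>1/(2\kappa)$, then $\mathrm{dist}(b,\hat S_v)\le\|b\|\le C(\varepsilon/\delta)\rho_v(b)$ by (A1). Take $\xi=C(1+\varepsilon/\delta)$. □

The next lemma is a version of the reduction of Chewi et al. (2024) that counts passes and includes a seed. Write $\Xi=(\Gamma,\nu,\hat\Sigma,\hat\nu)$, and for an orthogonal matrix $O$ write $O\Xi=(O\Gamma O^T,O\nu,O\hat\Sigma O^T,O\hat\nu)$.

**LEMMA A1.** *Consider a $v$-pass procedure in a randomly oriented regression, with $d+2vw\le p$. Let $G$ be a $p\times vw$ standard normal matrix independent of $\Xi$, and put*
$$\mathcal K=\mathrm{span}\{\hat\Sigma^k(\hat\nu,G):0\le k<v\}.$$
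*There are a random subspace $\mathcal V'\subseteq\mathcal K$ and a random orthogonal matrix $U$ such that $(U^T\Xi,U^T\mathcal V')$ has the distribution of $(\Xi,\mathcal V)$.*

*Proof.* Condition on the procedure's randomization, and split $G$ into blocks $G_1,\ldots,G_v$ of $w$ columns. Starting from $U_0=I_p$, we construct orthogonal matrices $U_t$ and blocks of vectors $A_t$. Let $\mathcal F_t$ be generated by $G_1,\ldots,G_t$, $\hat\nu$ and $\hat\Sigma A_1,\ldots,\hat\Sigma A_{t-1}$, and let
$$\mathcal U_t=\mathrm{span}(\hat\nu,A_s,\hat\Sigma A_s:s<t).$$
We maintain three properties:

(a) $U_t$ and $A_t$ are $\mathcal F_t$-measurable;

(b) on input $U_t^T\Xi$, the procedure's first $t$ blocks are $U_t^TA_1,\ldots,U_t^TA_t$;

(c) $U_t^T\Xi$ has the distribution of $\Xi$.

On input $U_{t-1}^T\Xi$, the procedure's $t$th block is $U_{t-1}^TA$ for an $\mathcal F_t$-measurable $A$. The projection of $G_t$ on to $\mathcal U_t^\perp$ has rank $w$ almost surely. We can therefore choose an $\mathcal F_t$-measurable orthogonal matrix $O_t$ that fixes $\mathcal U_t$ pointwise and maps $\mathrm{span}(A)$ into $\mathcal U_t+\mathrm{span}(G_t)$. Put $A_t=O_tA$ and $U_t=O_tU_{t-1}$. Property (a) is immediate. Property (b) holds because $O_t$ leaves the seed and all earlier blocks and products unchanged.

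For (c), write $\Xi=O\Xi_0$ with $O$ uniform and independent of $\Xi_0$, and condition on $\Xi_0$ and $G$. The seed and products are obtained by successively revealing the images, under $O$ or $O^T$, of vectors already determined. Given these images, $O$ is uniform among the orthogonal matrices consistent with them. Thus the conditional law of $\Xi$ given $\mathcal F_t$ is invariant under orthogonal maps that fix $\mathcal U_t$ pointwise. It follows that $U_{t-1}^TO_t^T\Xi$ has the law of $U_{t-1}^T\Xi$.

By induction, $\mathcal U_t$ and the columns of $A_t$ lie in $\mathrm{span}\{\hat\Sigma^k(\hat\nu,G):k<t\}$. Take $\mathcal V'=\mathrm{span}(A_1,\ldots,A_v)$ and $U=U_v$. □

*Proof of Theorem 1(ii).* The asserted event is invariant under joint rotation of $\Xi$ and $\mathcal V$. By Lemma A1 it is enough to prove it for $\mathcal K$, with $(\Gamma,\nu)$ fixed. Replacing $\hat\Sigma$ by $\hat\Gamma$ does not change $\mathcal K$.

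Put $W=d+vw$ and $N=(\hat\nu-\nu,n^{-1/2}G)$. Its columns $N_j$ are normal, independent of each other and of $\hat\Gamma$, and have covariance matrices between $I_p/(\kappa n)$ and $\kappa I_p/n$. Set $\nu_j=0$ for $j>d$. Every vector in $\mathcal K$ has the form
$$y(\phi)=\sum_{j=1}^Wf_j(\hat\Gamma)(\nu_j+N_j),$$
where the $f_j$ have degree less than $v$ and $\phi\in\mathbb R^{vW}$ lists their coefficients. Let $\theta$ be the part of $\phi$ with $j\le d$.

By (F1), $\|\hat\Gamma-\Gamma\|+\|N\|\le C_1\delta$ except with probability $Ce^{-cp}$. On this event,
$$\|y(\phi)-K_v\theta\|\le C_2\delta\|\phi\|\quad\text{for all }\phi.\tag{A3}$$
Let $Q$ project on to the orthogonal complement of $S+\mathrm{span}(K_v)$, whose codimension is at most $(v+1)d$. By (A3), the linear map $\phi\mapsto Qy(\phi)$ has norm at most $C_2\delta$.

Fix a unit vector $\phi$, and condition only on a value of $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le C_1\delta$. Then $Qy(\phi)$ is normal. Its covariance $V$ satisfies $\|V\|\le C/n$ and, by (3) and (4),
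$$\mathrm{tr}\,V\ge\frac1{\kappa n}\sum_j\mathrm{tr}\{f_j(\hat\Gamma)^2\}-\frac Cn\ge\frac{(\gamma-C\delta)p}{\kappa n}-\frac Cn\ge\frac{\gamma\delta^2}{2\kappa}.$$
By (F2), $\|Qy(\phi)\|\ge2c_3\delta$ except with probability $e^{-c_4p}$. None of these constants depends on $w$.

Take a $(c_3/C_2)$-net of the unit sphere in $\mathbb R^{vW}$. By (F3), it has at most $e^{c_4p/2}$ points when $c_0$ is small and $p_0$ is large. A union bound gives, with probability at least $1-Ce^{-cp}$,
$$\|Qy(\phi)\|\ge c_3\delta\|\phi\|\quad\text{for all }\phi.\tag{A4}$$
For $b\in S$ we have $Qb=0$, so $c_3\delta\|\phi\|\le\|b-y(\phi)\|$. Together with (A3), this yields
$$\rho_v(b)\le\|b-K_v\theta\|+\delta\|\theta\|\le\|b-y(\phi)\|+(C_2+1)\delta\|\phi\|\le C\|b-y(\phi)\|.$$
Minimize over $\phi$. □

*Proof of Proposition 1.* We use a result of Koltchinskii & Lounici (2017). For $t\ge1$, with probability at least $1-e^{-t}$, the second-moment matrix of $k$ independent $N(0,\Gamma)$ vectors is within $C\|\Gamma\|\max(a^{1/2},a)$ of $\Gamma$, where $a=\{\mathrm{tr}(\Gamma)/\|\Gamma\|+t\}/k$. Taking $t=\tau$, and using Gaussian concentration for the seed, gives $\varepsilon\le C\delta$ except with probability $Ce^{-c\tau}$.

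Repeat the preceding proof without $G$, so that $\phi=\theta$. Let $Q$ now project on to $\mathcal M^\perp$; it commutes with $\Gamma$. Inequality (A3) still holds. For unit $\theta$, the conditional covariance of $\Gamma^{1/2}Qy(\theta)$ has norm at most $C/n$ and trace at least $\{(\gamma-C\delta)\tau-C\}/n$. The net now has bounded size. Hence, except with probability $Ce^{-c\tau}$,
$$\|\Gamma^{1/2}Qy(\theta)\|\ge c\delta\|\theta\|\ge c'\|Qy(\theta)\|\quad\text{for all }\theta.$$
The first inequality implies (A4), and so the lower bound.

Since $\Gamma\ge I/\kappa$ on $\mathcal M$, the display also gives $y^T\Gamma y\ge c\|y\|^2$ on $\mathrm{span}(\hat K_v)$. Thus (A2) holds when $\delta_0$ is small, and the upper bound follows as in Theorem 1(i). □

*Proof of Lemma 2.* Choose an orthonormal basis of $\mathcal M$ whose first $d$ vectors span $\mathrm{span}(\nu)$. At the cost of a constant factor, we may replace $\nu$ by $J=(I_d,0)^T$. Partition the restriction $A$ of $\Gamma$ to $\mathcal M$ accordingly. Put $\chi(x)=\det(xI-A_{22})$, with $\chi=1$ if $m=d$, and define
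$$P(x)=\begin{pmatrix}\chi(x)I_d\\ \mathrm{adj}(xI-A_{22})A_{21}\end{pmatrix},\qquad F(x)=\chi(x)(xI_d-A_{11})-A_{12}\,\mathrm{adj}(xI-A_{22})A_{21}.$$
Then $(xI-A)P(x)=JF(x)$, so the coefficients of these polynomials satisfy $JF_k=P_{k-1}-AP_k$. Multiplying by $A^k$ and summing gives $\sum_{k=0}^{m-d+1}A^kJF_k=0$.

All the $F_k$ are bounded in terms of $m$ and $\kappa$. Moreover,
$$F_0=-\chi(0)(A_{11}-A_{12}A_{22}^{-1}A_{21}),$$
whose singular values are at least $\kappa^{-(m-d+1)}$. Therefore
$$A^{-1}J=-\sum_{k=1}^{m-d+1}A^{k-1}JF_kF_0^{-1},$$
with bounded coefficients. The columns of $A^{-1}J$ are a well-conditioned basis of $S$, which proves the lemma. □

The remaining proofs share some notation. Suppose that $m$ orthonormal eigenvectors of $\Gamma$ have distinct eigenvalues $\lambda_1,\ldots,\lambda_m$. In their span, identify a function $f$ with the vector having coordinates $f(\lambda_1),\ldots,f(\lambda_m)$. Then $\Gamma$ acts as multiplication by $x$, and $1,x,\ldots,x^{m-1}$ is a basis. We record three observations.

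(O1) If $ud\ge m$, the seed with columns $1,x^u,\ldots,x^{(d-1)u}$ gives $\mathrm{rank}(K_u)=m$. Hence $\mathrm{rank}(K_u)=m$ for all seeds in this span outside the zero set of a nonzero polynomial.

(O2) Let $a_0$ be the unit vector proportional to the divided-difference functional at $\lambda_1,\ldots,\lambda_m$. All its coordinates are nonzero. It annihilates $1,\ldots,x^{m-2}$, but not $1/x$, whose divided difference is $(-1)^{m-1}/\prod\lambda_i$.

(O3) If unit vectors $a$ and $b\in S$ satisfy $|a^Tb|\ge c$ and $\|K_v^Ta\|\le C\eta$, then $\rho_v(b)\ge c'\min(1,\delta/\eta)$. Indeed, $|a^Tb|\le\|b-K_v\theta\|+C\eta\|\theta\|$ for every $\theta$.

Let $\rho_{v,1}\ge\cdots\ge\rho_{v,d}$ be the square roots of the eigenvalues of the quadratic form $\rho_v^2$ on $S$. By the minimax principle, Theorem 1(i) gives $s_j\le\xi\rho_{v,j}$. Theorem 1(ii) gives $s_j\ge c\rho_{v,j}$ with probability at least $1/2$, when $p_0$ is large. Each moment of $\xi$ is bounded by a constant.

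*Proof of Theorem 2.* On $\mathcal P(u,L)$ we have $\rho_{v,1}\le\min(1,L\delta)$. If $v>(u-1)d$, then $v\ge m-d+1$ by Lemma 1, and Lemma 2 gives $\rho_{v,1}\le C\delta$. This proves the upper bounds in (i).

For the upper bound in (ii), put $\beta=\Gamma^{-1}\nu$ and $D_k=\det(I_p+\delta^{-2}K_kK_k^T)$. The matrix $(\beta,K_k)=\Gamma^{-1}K_{k+1}$ has rank at most $m$. For $1\le k\le v$, it follows that
$$\kappa^{2m}D_{k+1}\ge D_k\det\{I_d+\beta^T(K_kK_k^T+\delta^2I_p)^{-1}\beta\}\ge cD_k(\rho_{v,j}/\delta)^{2j}.$$
The last step uses $\rho_k\ge\rho_v$ and the lower bound $\kappa^{-2}$ on the singular values of $\beta$. Now $D_1\ge c\delta^{-2d}$ and $D_{v+1}\le C\delta^{-2ud}$. Multiplying the $v$ inequalities gives
$$\rho_{v,j}\le C\delta^{1-(u-1)d/(jv)}.$$

For the lower bounds, take $m=ud$ and fix distinct $\lambda_1,\ldots,\lambda_m\in[1/\kappa,\kappa]$. Space the other eigenvalues of $\Gamma$ equally over this interval. Then (4) holds for $p\ge p_0$, with $\gamma$ depending only on $\kappa$ and $v$. The parameter classes are invariant under rotation, so the maximum risk is at least the risk under random orientation. It remains to find seeds for which $\rho_{v,j}$ is large.

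In (i), the case $v>(u-1)d$ follows from (A1). For $v\le(u-1)d$, define
$$\nu_1=1,\qquad\nu_{l+1}=x\nu_l+\eta x^{d+l(u-1)}\qquad(l=1,\ldots,d-1).$$
At $\eta=0$ the columns are $1,x,\ldots,x^{d-1}$. Right multiplication by a fixed matrix that orthonormalizes these columns puts the model in $\mathcal P$ for all small $\eta$, and affects only constants in what follows.

The vectors $\nu_1,\ldots,\nu_d,x\nu_d,\ldots,x^{u-1}\nu_d$ are columns of $K_u$, and lie within $C\eta$ of $1,\ldots,x^{d+u-2}$. The remaining monomials up to $x^{m-1}$ are
$$x^{d+l(u-1)+k}=(x^k\nu_{l+1}-x^{k+1}\nu_l)/\eta\qquad(1\le l<d,\ 0\le k\le u-2).$$
For small $\eta>0$ the model therefore belongs to $\mathcal P(u,C/\eta)$.

On the other hand, at $\eta=0$ the columns of $K_v$ have degree at most $d+v-2\le m-2$. Thus $\|K_v^Ta_0\|\le C\eta$. Since $1/x\in S$, (O2) and (O3) give $\rho_{v,1}\ge c\min(1,\delta/\eta)$. Take $\eta=C/L$ if $L$ is finite, and $\eta=\delta$ otherwise.

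In (ii), suppose that $jv+d\le m$. Let the columns of $\nu$ be normalized indicators of disjoint subsets of the $m$ coordinates. Give the first $j$ subsets size $v+1$ and the others size one. No polynomial of degree less than $v$ agrees with $1/x$ at $v+1$ points. The supports are disjoint, so $\mathrm{dist}\{b,\mathrm{span}(K_v)\}\ge c\|b\|$ on the span of $\Gamma^{-1}\nu_1,\ldots,\Gamma^{-1}\nu_j$. Hence $\rho_{v,j}\ge c$.

For fixed $\delta$, $\rho_{v,j}$ is continuous in $\nu$. By (O1), a sufficiently small perturbation gives a member of $\mathcal P(u)$ with $\rho_{v,j}\ge c/2$. □

*Proof of Theorem 3.* The almost-sure values of $\dim(\mathcal M)$ and $u^*$ follow from (O1) and Lemma 1. Put $r=vd-m+1$, and let $g_i^T$ be the rows of $g$.

*Upper bound.* For a unit vector $b=\Gamma^{-1}\nu h$, the equation $K_v\theta=b$ reads
$$\sum_{k<v}\lambda_i^kg_i^T\theta_k=\lambda_i^{-1}g_i^Th\qquad(i=1,\ldots,m),$$
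with $\|h\|\le C$. These equations are unchanged if $g_i$ is replaced by $\tilde g_i=\omega_ig_i/\|g_i\|$, where the $\omega_i$ are independent and uniform on $[1,2]$. Since $g$ has a bounded density with bounded support, the directions of its rows have a bounded joint density. So do the $\tilde g_i$.

Let $\sigma$ be the $m$th singular value of the $m\times vd$ matrix with rows $(\tilde g_i^T,\lambda_i\tilde g_i^T,\ldots,\lambda_i^{v-1}\tilde g_i^T)$. The rescaled equations have bounded right-hand sides, so $\rho_{v,1}\le C\delta/\sigma$. We claim that
$$\mathrm{pr}(\sigma\le\eta)\le C\eta^r\qquad(\eta>0).\tag{A5}$$

It suffices to consider small $\eta$. If $\sigma\le\eta$, then some $a$ in a fixed net of $C\eta^{1-m}$ unit vectors satisfies
$$\Big\|\sum_ia_i\lambda_i^k\tilde g_i\Big\|\le C\eta\qquad(k=0,\ldots,v-1).$$
Fix $a$. Let $I$ index its $v$ largest coordinates in absolute value, and let $\ell_i$, $i\in I$, be the Lagrange polynomials for the corresponding $\lambda_i$. Taking linear combinations over $k$ gives
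$$\Big\|a_i\tilde g_i+\sum_{l\notin I}a_l\ell_i(\lambda_l)\tilde g_l\Big\|\le C\eta\qquad(i\in I).\tag{A6}$$

Apply (A6) to the largest coordinate. Since $1\le\|\tilde g_i\|\le2$, we obtain $m^{-1/2}\le C\min_{i\in I}|a_i|+C\eta$. For small $\eta$, (A6) is therefore impossible unless $|a_i|\ge c$ for all $i\in I$. In that case it confines each of $v$ vectors in $\mathbb R^d$ to a ball of radius $C\eta$, with centre determined by the rows outside $I$. This has probability at most $C\eta^{vd}$. Summing over the net proves (A5).

Since $\xi$ is independent of $\sigma$, for all $t>0$,
$$\mathrm{pr}(s_1>t)\le\mathrm{pr}(\sigma\le C\xi\delta/t)\le CE(\xi^r)(\delta/t)^r.$$

*Lower bound.* We estimate the volume of a tube around a set of ill-posed seeds, in the manner of Demmel (1988). Since $d-1\le m-1-v\le(d-1)v$, there are integers $0=k_1<\cdots<k_d=m-1-v$ with consecutive differences at most $v$. Let $\nu_0$ be an orthonormal basis of $\mathrm{span}(x^{k_1},\ldots,x^{k_d})$. It lies in the interior of the support of the seed distribution. Its matrix $K_v$ spans exactly the polynomials of degree at most $m-2$, that is, $a_0^\perp$ in the $m$-dimensional coordinate space.

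Consider the pairs $(a,\nu)$ near $(a_0,\nu_0)$ with $\|a\|=1$ and $K_v^Ta=0$. The last condition says that each column of $\nu$ is orthogonal to $a,\Gamma a,\ldots,\Gamma^{v-1}a$. These $v$ vectors are independent, because the coordinates of $a$ are nonzero. The pairs therefore form a smooth manifold of dimension
$$m-1+d(m-v)=md-r.$$

The projection $(a,\nu)\mapsto\nu$ is an immersion at $(a_0,\nu_0)$. Indeed, a tangent vector $(\dot a,0)$ must satisfy $K_v^T\dot a=0$ and $a_0^T\dot a=0$, which force $\dot a=0$. The image thus contains a smooth submanifold of codimension $r$ through $\nu_0$. For small $\eta$, the $\eta$-neighbourhood of a fixed small piece of it has probability at least $c\eta^r$.

For each seed in this neighbourhood there is a unit vector $a$, close to $a_0$, with $\|K_v^Ta\|\le C\eta$. The central subspace at $\nu_0$ contains $1/x$, so by (O2) and continuity there is a unit $b\in S$ with $|a^Tb|\ge c$. By (O3) and Theorem 1(ii), $s_1\ge c_5\min(1,\delta/\eta)$ with conditional probability at least $1/2$. We may decrease $c_5$ so that every $\eta\le c_5$ is small enough. Taking $t_0=c_5/2$ and $\eta=c_5\delta/(2t)$ proves the lower bound in (5).

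Finally, substitute both tail bounds in $E(s_1^2)=\int_0^12t\,\mathrm{pr}(s_1>t)\,dt$ to obtain (6). □

*Proof of Theorem 4.* The condition $\dim(\mathcal M)=\mathrm{rank}(K_p)\le ud$ defines a closed set, which contains $\mathcal P(u)$ by Lemma 1.

Conversely, suppose that $\dim(\mathcal M)\le ud$. Enlarge $\mathcal M$ to an invariant subspace of $\Gamma$ of dimension $ud$. By an arbitrarily small change within $\mathcal P$, make the eigenvalues on this subspace distinct and move the singular values of $\nu$ into $(1/\kappa,\kappa)$. By (O1), a further arbitrarily small change of $\nu$ within this subspace gives a member of $\mathcal P(u)$.

The distribution of the data in (1) is continuous in total variation as a function of $(\Gamma,\nu)$. Every power function is therefore continuous, and a bound of $\alpha$ on $\mathcal P(u)$ extends to its closure.

For the last assertion, take $m=ud$ and let $\nu$ be an orthonormal basis of $\mathrm{span}(1,x,\ldots,x^{d-1})$. Then $\mathrm{rank}(K_v)=\min(m,d+v-1)$, so $u^*=m-d+1$ by Lemma 1. □

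## REFERENCES

BAHADUR, R. R. & SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115–22.

CASTELLI, L. (2026). Estimation of projection operators with Gaussian noise. arXiv:2603.26850.

CHEN, T., EPPERLY, E. N., MEYER, R. A., MUSCO, C. & RAO, A. (2025). Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.

CHEWI, S., DE DIOS PONT, J., LI, J., LU, C. & NARAYANAN, S. (2024). Query lower bounds for log-concave sampling. *J. Assoc. Comp. Mach.* **71**.

CHUN, H. & KELEŞ, S. (2010). Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *J. R. Statist. Soc.* B **72**, 3–25.

COOK, R. D. & FORZANI, L. (2008). Principal fitted components for dimension reduction in regression. *Statist. Sci.* **23**, 485–501.

COOK, R. D. & FORZANI, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.* **47**, 884–908.

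COOK, R. D., LI, B. & CHIAROMONTE, F. (2007). Dimension reduction in regression without matrix inversion. *Biometrika* **94**, 569–84.

DAVIDSON, K. R. & SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–66. Amsterdam: North-Holland.

DEMMEL, J. W. (1988). The probability that a numerical analysis problem is difficult. *Math. Comp.* **50**, 449–80.

DEREZIŃSKI, M., EPPERLY, E. N. & MEYER, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

FINOCCHIO, G. & KRIVOBOKOVA, T. (2023). An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377.

GRACIA, J. M., DE HOYOS, I. & ZABALLA, I. (1989). Perturbation of linear control systems. *Lin. Alg. Applic.* **121**, 353–83.

HELLAND, I. S. (1990). Partial least squares regression and statistical models. *Scand. J. Statist.* **17**, 97–114.

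KINAL, T. W. (1980). The existence of moments of $k$-class estimators. *Econometrica* **48**, 241–9.

KOLTCHINSKII, V. & LOUNICI, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110–33.

O'LEARY, D. P. (1980). The block conjugate gradient algorithm and related methods. *Lin. Alg. Applic.* **29**, 293–322.

YOO, J. K. (2013). Advances in seeded dimension reduction: Bootstrap criteria and extensions. *Comp. Statist. Data Anal.* **60**, 70–9.
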